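# A Short Proof of the Optimal Rate of Distributed Operator Extrapolation for Stochastic Aggregative Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Yi and Chen proved that distributed mirror descent with operator extrapolation converges at the rate $\mathcal O(1/k)$ in strongly monotone stochastic aggregative games over time-varying networks. We give a short, self-contained proof of their theorem, including its explicit constants. After a square is completed, the extrapolated update becomes an ordinary mirror step for a tilted Bregman distance. The resulting one-step inequality contains a negative multiple of the squared step length, which absorbs the error in the aggregate estimates. The argument needs no bound on the gradients, no decay rate for the steps and no decay rate for the consensus error. It works along each sample path, and the expectation is taken once, at the end.

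## 1. Introduction

In an aggregative game, the players interact only through the sum of their strategies. When there is no coordinator to broadcast this sum, each player has to estimate it from its neighbors. Koshal, Nedić and Shanbhag [1] combined such estimates with projected gradient steps. For centralized stochastic variational inequalities, Kotsalis, Lan and Li [2] showed that operator extrapolation attains the optimal rate with one sample and one prox-mapping per iteration. Wang, Yi and Chen [3] joined the two methods and obtained an explicit $\mathcal O(1/k)$ bound with one communication round per iteration.

The proof in [3] has two parts. The first, following [2], sums the prox inequalities, regroups the extrapolation terms across iterations, and treats the last term and its correlation with the noise separately. The second establishes a decay rate for the consensus error. It bounds the gradients, uses the optimality condition again to bound the steps, and then estimates weighted convolutions of the step sizes. The recent extension to deterministic multi-cluster games by Zhu, Wang, Liu and Chen [4] has the same two parts.

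Our proof replaces these parts by two observations.

1. Extrapolation adds a linear term to the Bregman distance. If a suitable constant is also added, the result dominates half of that distance at *every* point. This one inequality, applied at the new iterate and at the equilibrium, replaces both the regrouping and the treatment of the last term.
2. The consensus error is bounded by a geometrically weighted sum of past step lengths. The squared step lengths already appear with a negative sign, so it is never necessary to show that the steps are small.

Both observations have precedents. A potential containing the extrapolation cross term is due to Malitsky and Tam [5, Lemma 2.4]; see also Jiang and Mokhtari [6] for Bregman distances. Squared differences of consecutive oracle values are used in the analyses of optimistic methods in [7, 8]. Balancing tracking errors against a descent term is a known technique in distributed optimization, for example in Scutari and Sun [9]. Our contribution is to combine these ideas in a form that yields the whole theorem of [3] without its intermediate estimates. Table 1 compares the arguments.

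| Literature | Stochastic | Extrapolation handled by | Consensus error handled by |
|---|---|---|---|
| [5] | × | potential containing the previous step length | no network |
| [2] | ✓ | regrouped sums and a terminal estimate | no network |
| [3] | ✓ | as in [2] | gradient bound, step bound, convolution sums |
| [4] | × | as in [2] | as in [3] |
| This work | ✓ | one completed square | absorption by the squared steps |

*Table 1. Convergence proofs for methods with operator extrapolation.*

Section 2 describes the game and the assumptions. Section 3 recalls the algorithm and states the results, Section 4 proves them, and Section 5 concludes.

**Notations.** A bold letter such as $\mathbf x=(x_i)_{i=1}^N$, with $x_i\in\mathbb R^m$, is identified with the $N\times m$ matrix whose rows are $x_i^T$. We write $\langle\mathbf x,\mathbf y\rangle=\sum_i x_i^Ty_i$ and $\|\mathbf x\|^2=\langle\mathbf x,\mathbf x\rangle$. The spectral norm is $\|\cdot\|_2$, and $J=\mathbf 1\mathbf 1^T/N$ is the averaging matrix.

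## 2. Problem Formulation

We keep the setting and notation of [3].

### 2.1. Problem Statement

Player $i\in\{1,\dots,N\}$ chooses $x_i\in X_i\subset\mathbb R^m$ to minimize

$$f_i(x_i,\sigma(\mathbf x))=\mathbb E[\psi_i(x_i,\sigma(\mathbf x);\xi_i)],\qquad \sigma(\mathbf x)=\sum_{j=1}^N x_j .$$

Let $X=\prod_iX_i$. We denote by $\mathbf x^*\in X$ a Nash equilibrium, that is, a profile at which no player can lower its cost by changing only its own strategy.

Communication at time $k$ is described by a nonnegative matrix $W_k=[\omega_{ij,k}]$. Its graph contains the edge $(j,i)$ when $\omega_{ij,k}>0$. As usual, every player counts as its own neighbor (see Remark 1).

### 2.2. Assumptions

**Assumption 1.** Each $W_k$ is doubly stochastic. Its positive entries, which include the diagonal, are at least $\eta\in(0,1)$. The union of any $B$ consecutive graphs is strongly connected.

Put $\Phi(k,s)=W_k\cdots W_s$ and

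$$\theta=\Big(1-\frac{\eta}{4N^2}\Big)^{-2},\qquad \beta=\Big(1-\frac{\eta}{4N^2}\Big)^{1/B},\qquad \tau=\frac1{1-\beta}.$$

The following standard estimate comes from Nedić, Olshevsky, Ozdaglar and Tsitsiklis [10, Lemma 1]. Its entrywise form is quoted without proof in [3]. For completeness, we recall the argument in Section 4.1.

**Lemma 1.** *Under Assumption 1, $\|\Phi(k,s)-J\|_2\le\theta\beta^{k-s}$ for all $k\ge s\ge1$.*

**Assumption 2.** Each $X_i$ is compact and convex. The function $f_i$ is continuously differentiable on $X_i\times\mathbb R^m$, and $f_i(x_i,\sigma(\mathbf x))$ is convex in $x_i$ when the other strategies are fixed.

Define $F_i(x_i,z)=\nabla_{x_i}f_i(x_i,z)+\nabla_\sigma f_i(x_i,z)$, $\phi_i(\mathbf x)=F_i(x_i,\sigma(\mathbf x))$ and $\phi=(\phi_i)_{i=1}^N$. Let

$$M_i=\max_{x_i\in X_i}\|x_i\|,\qquad M_H=\sum_iM_i,\qquad \tilde C=\theta M_H(1+2\tau).$$

**Assumption 3.** (a) The map $\phi$ is $L$-Lipschitz on $X$. (b) For $x_i\in X_i$, the map $F_i(x_i,\cdot)$ is $L_{f_i}$-Lipschitz on the ball $\|z\|\le N\tilde C+M_H$.

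**Assumption 4.** The function $\psi_i$ is differentiable in its first two arguments. The sample $q_i(x_i,z;\xi_i)=(\nabla_{x_i}\psi_i+\nabla_\sigma\psi_i)(x_i,z;\xi_i)$ has mean $F_i(x_i,z)$ and mean squared error at most $\nu_i^2$. We write $\nu^2=\sum_i\nu_i^2$.

## 3. Algorithm and Main Results

### 3.1. Distributed Mirror Descent with Operator Extrapolation

Let $h$ be differentiable and $1$-strongly convex, and let $D(x,y)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle$. Then

$$\widehat D(\mathbf x,\mathbf y):=\sum_iD(x_i,y_i)\ge\tfrac12\|\mathbf x-\mathbf y\|^2. \tag{1}$$

**Algorithm 1** ([3]). Fix $\mathbf x_1\in X$ and set $\mathbf v_1=\mathbf x_1$. For $k=1,2,\dots$, draw fresh samples $\xi_{i,k}$ and compute

$$
\begin{aligned}
\hat{\mathbf v}_{k+1}&=W_k\mathbf v_k,\qquad q_{i,k}=q_i(x_{i,k},N\hat v_{i,k+1};\xi_{i,k}),\\
x_{i,k+1}&=\operatorname*{argmin}_{x_i\in X_i}\big\{\alpha_k\langle q_{i,k}+\lambda_k(q_{i,k}-q_{i,k-1}),x_i\rangle+D(x_{i,k},x_i)\big\},\\
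\mathbf v_{k+1}&=\hat{\mathbf v}_{k+1}+\mathbf x_{k+1}-\mathbf x_k,
\end{aligned}
$$

with $q_{i,0}=q_{i,1}$. The parameters are

$$c_0=\frac{4L}\mu,\quad \alpha_k=\frac1{\mu(k+c_0-1)},\quad \theta_k=(k+c_0+1)(k+c_0),\quad \lambda_k=\frac{\theta_{k-1}\alpha_{k-1}}{\theta_k\alpha_k}, \tag{2}$$

where $\mu$ is the constant in Assumption 5 below.

Let $\zeta_{i,k}=q_{i,k}-F_i(x_{i,k},N\hat v_{i,k+1})$, and let $\mathcal F_k$ be generated by the samples drawn before time $k$. Assumption 4 gives

$$\mathbb E[\boldsymbol\zeta_k\mid\mathcal F_k]=0,\qquad \mathbb E[\|\boldsymbol\zeta_k\|^2\mid\mathcal F_k]\le\nu^2. \tag{3}$$

### 3.2. Main Results

**Assumption 5.** For some $\mu>0$ and all $\mathbf x\in X$, $\langle\phi(\mathbf x),\mathbf x-\mathbf x^*\rangle\ge2\mu\widehat D(\mathbf x,\mathbf x^*)$.

From now on, Assumptions 1–5 hold and Algorithm 1 uses the parameters (2) with $c_0>1$ (see Remark 1).

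Split the sample as $\mathbf q_k=\mathbf g_k+\mathbf b_k$, where

$$\mathbf g_k=\phi(\mathbf x_k)+\boldsymbol\zeta_k,\qquad b_{i,k}=F_i(x_{i,k},N\hat v_{i,k+1})-F_i(x_{i,k},\sigma(\mathbf x_k)).$$

Thus $\mathbf g_k$ is unbiased, and $\mathbf b_k$ is the bias caused by the network. Put $a_k=\theta_k\alpha_k$ for $k\ge1$ and $a_0=0$; terms with the factor $a_0$ are omitted. Define

$$\mathbf u_k=a_{k-1}(\mathbf g_k-\mathbf g_{k-1}),\qquad \mathbf r_k=a_k\mathbf b_k+a_{k-1}(\mathbf b_k-\mathbf b_{k-1}),\qquad d_k=\|\mathbf x_{k+1}-\mathbf x_k\|.$$

The *tilted distance* is

$$\Psi_k(\mathbf x)=\theta_k\widehat D(\mathbf x_k,\mathbf x)+\langle\mathbf u_k,\mathbf x-\mathbf x_k\rangle+\frac{\|\mathbf u_k\|^2}{\theta_k}. \tag{4}$$

Up to the noise and the bias, its value at the equilibrium decreases by a multiple of the squared step.

**Proposition 1.** *For every $k\ge1$ and every sample path,*

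$$\Psi_{k+1}(\mathbf x^*)-\Psi_k(\mathbf x^*)\le-\frac{\theta_k}8d_k^2-\langle a_k\boldsymbol\zeta_{k+1}+\mathbf r_k,\mathbf x_{k+1}-\mathbf x^*\rangle+\frac8{\mu^2}\|\boldsymbol\zeta_{k+1}-\boldsymbol\zeta_k\|^2. \tag{5}$$

The same squared steps absorb the bias. Let $K=2N\theta\sum_iL_{f_i}M_i$.

**Proposition 2.** *For every $t\ge1$ and every sample path,*

$$\sum_{k=1}^t|\langle\mathbf r_k,\mathbf x_{k+1}-\mathbf x^*\rangle|\le\sum_{k=1}^t\frac{\theta_k}8d_k^2+\Gamma_t, \tag{6}$$

*where, with $T=\min\{t,\tau\}$,*

$$\Gamma_t=\frac{3KM_H\tau(\tau+c_0+4)}{\mu}+\frac{18K^2\tau^2(12t+T^2)}{\mu^2}.$$

Adding the two propositions gives the theorem. We state it with the constants of [3]:

$$
\begin{aligned}
C_i&=N\tilde CL_{f_i}+\max_{\mathbf x\in X}\|\phi_i(\mathbf x)\|,\qquad c_e=4N\tilde C\sum_iL_{f_i}M_i,\\
c_1&=2\theta M_HN(1+\beta)\mu\beta\Big(\frac{c_0-1}{1-\beta}+\frac1{(1-\beta)^2}\Big)\sum_iL_{f_i}M_i,\\
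c_2&=\frac{8\theta N(3-\beta)\sum_i(C_i+\nu_i)}{(1-\beta)^2}\sum_iL_{f_i}M_i .
\end{aligned}
$$

**Theorem 1.** *For every $t\ge1$,*

$$\mathbb E[\widehat D(\mathbf x_{t+1},\mathbf x^*)]\le\frac{2\theta_1\widehat D(\mathbf x_1,\mathbf x^*)}{\theta_{t+1}}+\frac{8c_1+8(c_2+4\nu^2)t}{\mu^2\theta_{t+1}}. \tag{7}$$

*In particular, the bound of [3, Theorem 1] holds:*

$$
\begin{aligned}
\mathbb E[\widehat D(\mathbf x_{t+1},\mathbf x^*)]\le\frac1{(t+c_0+1)(t+c_0)}\Big[&2(c_0+2)(c_0+1)\widehat D(\mathbf x_1,\mathbf x^*)+\frac{8(\nu^2+c_1)}{\mu^2}\\
&+\frac{2c_0(c_0+1)c_e}{\mu(c_0-1)}+\frac{8(c_2+4\nu^2)t}{\mu^2}\Big].
\end{aligned}\tag{8}
$$

Since $\theta_{t+1}\ge t^2$ and $\theta_1\le6c_0^2$, inequality (7) also gives the iteration complexity.

**Corollary 1.** *We have $\mathbb E[\widehat D(\mathbf x_{t+1},\mathbf x^*)]\le\epsilon$ as soon as*

$$t\ge24\max\Big\{\frac{L\sqrt{\widehat D(\mathbf x_1,\mathbf x^*)}}{\mu\sqrt\epsilon},\ \frac{\sqrt{c_1}}{\mu\sqrt\epsilon},\ \frac{c_2+4\nu^2}{\mu^2\epsilon}\Big\}.$$

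**Remark 1.** We have made explicit two conditions that are implicit in [3].

The first is the positive diagonal of $W_k$. Without it, the mixing estimate quoted in [3] fails for two players who swap their values at every step.

The second concerns $c_0$. The proof in [3] uses $c_0\ge4$, whereas ours covers all $c_0>1$. This restriction cannot simply be dropped from (8). Take $N=2$, $X_i=[0,1]$, $\psi_i=x_i$, $h(x)=x^2/2$ and $\mu=L_{f_i}=\nu_i=1$. Assumptions 2–5 then hold for every $L>0$, but the right side of (8) tends to $-\infty$ as $c_0\uparrow1$.

## 4. Proof of Main Results

### 4.1. Preliminary Results

**Proof of Lemma 1** (the argument of [10, 11]). If $W$ is one of the weight matrices and $y\in\mathbb R^N$, then

$$\|y\|^2-\|Wy\|^2=\sum_{i,j}\omega_{ij}\big(y_j-(Wy)_i\big)^2\ge\frac\eta2\sum_i|I_i|^2,$$

where $I_i$ is the smallest interval containing the values that player $i$ averages.

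Apply $B$ consecutive matrices to a vector $z$ with zero sum, labeled so that $z_1\le\dots\le z_N$. Fix $p<N$. Until an edge joins $\{1,\dots,p\}$ and its complement, the values in the first group stay at most $z_p$ and the others stay at least $z_{p+1}$. When the first such edge appears, the interval of its receiver contains $[z_p,z_{p+1}]$. These gaps have disjoint interiors, so the squared norm drops in total by at least

$$\frac\eta2\sum_{p<N}(z_{p+1}-z_p)^2\ge\frac{\eta}{2N}(z_N-z_1)^2\ge\frac\eta{2N^2}\|z\|^2.$$

Thus $B$ steps multiply the norm by at most $1-\eta/(4N^2)=\beta^B$. Each step preserves zero sums and does not increase norms. Hence $\Phi(k,s)-J=\Phi(k,s)(I-J)$ has norm at most $\beta^{B\lfloor(k-s+1)/B\rfloor}\le\theta\beta^{k-s}$. $\square$

The next lemma is the reason for the constant term in (4).

**Lemma 2.** *For all $\mathbf x\in X$,* $\ \Psi_k(\mathbf x)\ge\frac{\theta_k}2\widehat D(\mathbf x_k,\mathbf x)\ge\frac{\theta_k}4\|\mathbf x-\mathbf x_k\|^2$.

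**Proof.** The last two terms of (4) equal

$$\frac1{\theta_k}\Big\|\mathbf u_k+\frac{\theta_k}2(\mathbf x-\mathbf x_k)\Big\|^2-\frac{\theta_k}4\|\mathbf x-\mathbf x_k\|^2.$$

Now apply (1). $\square$

We also need three facts about the parameters. Put $n=k+c_0-1$, so that $n>1$ and $\mu n\ge4L$. Then $\theta_k=(n+1)(n+2)$ and $\mu a_k=n+3+2/n$. Therefore

$$\theta_{k+1}-\theta_k\le2\mu a_k,\qquad \frac{a_k^2}{\theta_{k+1}}\le\frac{(n+1)^2}{\mu^2n^2}\le\min\Big\{\frac{\theta_k}{16L^2},\frac4{\mu^2}\Big\},\qquad \mu a_k\le k+c_0+4. \tag{9}$$

### 4.2. Proof of Proposition 1

Multiply the objectives in the strategy update by $\theta_k$ and add them over the players. This shows that $\mathbf x_{k+1}$ minimizes

$$P(\mathbf x)=\Psi_k(\mathbf x)+\langle a_k\mathbf g_k+\mathbf r_k,\mathbf x\rangle$$

over $X$. Write $\mathbf y=\mathbf x_{k+1}-\mathbf x^*$. Since $P$ is $\theta_k\sum_ih(x_i)$ plus an affine function, first-order optimality gives $P(\mathbf x^*)\ge P(\mathbf x_{k+1})+\theta_k\widehat D(\mathbf x_{k+1},\mathbf x^*)$. By Lemma 2, $\Psi_k(\mathbf x_{k+1})\ge\theta_kd_k^2/4$. Hence

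$$\Psi_k(\mathbf x^*)\ge\theta_k\widehat D(\mathbf x_{k+1},\mathbf x^*)+\langle a_k\mathbf g_k+\mathbf r_k,\mathbf y\rangle+\frac{\theta_k}4d_k^2.$$

Subtracting this from the definition of $\Psi_{k+1}(\mathbf x^*)$, we get

$$
\begin{aligned}
\Psi_{k+1}(\mathbf x^*)-\Psi_k(\mathbf x^*)\le{}&(\theta_{k+1}-\theta_k)\widehat D(\mathbf x_{k+1},\mathbf x^*)-\langle a_k\mathbf g_{k+1}+\mathbf r_k,\mathbf y\rangle\\
&+\frac{a_k^2}{\theta_{k+1}}\|\mathbf g_{k+1}-\mathbf g_k\|^2-\frac{\theta_k}4d_k^2.
\end{aligned}
$$

By (9) and Assumption 5, the first term on the right is at most $a_k\langle\phi(\mathbf x_{k+1}),\mathbf y\rangle$. This cancels the part $\phi(\mathbf x_{k+1})$ of $\mathbf g_{k+1}$ in the second term and leaves $\boldsymbol\zeta_{k+1}$. By Assumption 3(a) and (9), the third term is at most

$$\frac{2a_k^2}{\theta_{k+1}}\big(L^2d_k^2+\|\boldsymbol\zeta_{k+1}-\boldsymbol\zeta_k\|^2\big)\le\frac{\theta_k}8d_k^2+\frac8{\mu^2}\|\boldsymbol\zeta_{k+1}-\boldsymbol\zeta_k\|^2.$$

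This proves (5). $\square$

### 4.3. Proof of Proposition 2

Set $\mathbf x_0=0$, so that $d_0=\|\mathbf x_1\|\le M_H$. Unrolling the recursion for $\mathbf v_k$ gives

$$\hat{\mathbf v}_{k+1}-J\mathbf x_k=\sum_{s=1}^k(\Phi(k,s)-J)(\mathbf x_s-\mathbf x_{s-1}).$$

By Lemma 1,

$$\|N\hat v_{i,k+1}-\sigma(\mathbf x_k)\|\le N\theta w_k,\qquad w_k:=\sum_{s=0}^{k-1}\beta^{k-1-s}d_s .$$

Since $d_s\le2M_H$, we have $\theta w_k\le\tilde C$. Also $\|\sigma(\mathbf x_k)\|\le M_H$, so Assumption 3(b) applies and gives $\|b_{i,k}\|\le L_{f_i}N\theta w_k$. As $X_i$ has diameter at most $2M_i$, it follows that $|\langle\mathbf b_k,\mathbf x-\mathbf x^*\rangle|\le Kw_k$ for all $\mathbf x\in X$.

Apply this to the three terms of $\mathbf r_k$, use the last bound in (9), and collect the coefficient of each $d_s$:

$$\sum_{k=1}^t|\langle\mathbf r_k,\mathbf x_{k+1}-\mathbf x^*\rangle|\le\frac{3K}\mu\sum_{k=1}^t(k+c_0+4)w_k\le\frac{3K\tau}\mu\sum_{s=0}^{t-1}(s+c_0+4+T)\,d_s .$$

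Here we wrote $k=s+j$ and used $\sum_{j=1}^t\beta^{j-1}\le\tau$ and $\sum_{j=1}^tj\beta^{j-1}\le\min\{t\tau,\tau^2\}=\tau T$.

The term with $s=0$ is at most the first term of $\Gamma_t$. For $s\ge1$, we have $(s+c_0+4)^2\le6\theta_s$, because $s+c_0\ge2$. Young's inequality therefore gives

$$\frac{3K\tau}\mu(s+c_0+4+T)\,d_s\le\frac{\theta_s}8d_s^2+\frac{18K^2\tau^2}{\mu^2}\Big(12+\frac{2T^2}{\theta_s}\Big).$$

Summing over $s$ and using $\sum_{s\ge1}1/\theta_s=1/(c_0+1)\le1/2$ proves (6). $\square$

### 4.4. Proof of Theorem 1

Sum (5) over $k=1,\dots,t$ and apply (6). The squared steps cancel. We have $\Psi_1(\mathbf x^*)=\theta_1\widehat D(\mathbf x_1,\mathbf x^*)$, and Lemma 2 bounds $\Psi_{t+1}(\mathbf x^*)$ from below.

Both $\mathbf x_{k+1}$ and $\boldsymbol\zeta_k$ are $\mathcal F_{k+1}$-measurable. So (3) gives $\mathbb E\langle\boldsymbol\zeta_{k+1},\mathbf x_{k+1}-\mathbf x^*\rangle=0$ and $\mathbb E\|\boldsymbol\zeta_{k+1}-\boldsymbol\zeta_k\|^2\le2\nu^2$. Taking expectations, we obtain

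$$\frac{\theta_{t+1}}2\,\mathbb E[\widehat D(\mathbf x_{t+1},\mathbf x^*)]\le\theta_1\widehat D(\mathbf x_1,\mathbf x^*)+\frac{16\nu^2t}{\mu^2}+\Gamma_t. \tag{10}$$

This is the $\mathcal O(1/t)$ rate, and it remains to compare constants. If $N=1$, then $\hat{\mathbf v}_{k+1}=\mathbf x_k$ and $\mathbf r_k=0$, so (10) holds without $\Gamma_t$ and implies (7).

If $N\ge2$, then $\beta\ge15/16$ and $\tau\ge16$. Using $\beta(1+\beta)\ge1$, $3-\beta\ge2$ and $\sum_iC_i\ge N\tilde C\sum_iL_{f_i}\ge K\tau$, we find

$$c_1\ge\mu KM_H\tau(\tau+c_0-1),\qquad c_2\ge8K^2\tau^3.$$

Since $\tau\ge16$ and $T^2\le\tau t$, we also have

$$3(\tau+c_0+4)\le4(\tau+c_0-1),\qquad 18(12t+T^2)\le32\tau t.$$

Hence $\Gamma_t\le4(c_1+c_2t)/\mu^2$, and (10) gives (7). Finally, (8) follows from (7) by replacing $\theta_{t+1}$ with the smaller $\theta_t$ and adding nonnegative terms. $\square$

## 5. Conclusions

The convergence theorem of [3] follows from a one-step inequality for a tilted Bregman distance, whose negative term absorbs the network error. The gradient bounds $C_i$ play no part in the argument and appear only in the comparison with [3].

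The shorter proof also gives a better leading constant. By (10),

$$\limsup_{t\to\infty}\,t\,\mathbb E[\widehat D(\mathbf x_{t+1},\mathbf x^*)]\le\frac{32\nu^2+432K^2\tau^2}{\mu^2}.$$

The corresponding constant in (8) is at least $(32\nu^2+64K^2\tau^3)/\mu^2$, so the dependence on the mixing time $\tau$ improves from cubic to quadratic.

## References

[1] J. Koshal, A. Nedić and U. V. Shanbhag, Distributed algorithms for aggregative games on graphs, *Operations Research* 64 (2016). arXiv:1605.00267.

[2] G. Kotsalis, G. Lan and T. Li, Simple and optimal methods for stochastic variational inequalities, I: Operator extrapolation, *SIAM J. Optim.* 32 (2022). arXiv:2011.02987.

[3] T. Wang, P. Yi and J. Chen, An optimal distributed algorithm with operator extrapolation for stochastic aggregative games, arXiv:2205.07003 (2022). Statements and constants refer to this version.

[4] R. Zhu, F. Wang, Z. Liu and Z. Chen, Gradient-extrapolation-based distributed mirror descent algorithm for multi-cluster aggregative games, arXiv:2608.24183 (2026).

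[5] Y. Malitsky and M. K. Tam, A forward-backward splitting method for monotone inclusions without cocoercivity, *SIAM J. Optim.* 30 (2020). arXiv:1808.04162.

[6] R. Jiang and A. Mokhtari, Generalized optimistic methods for convex-concave saddle point problems, arXiv:2202.09674 (2022).

[7] Y.-G. Hsieh, F. Iutzeler, J. Malick and P. Mertikopoulos, On the convergence of single-call stochastic extra-gradient methods, *NeurIPS* (2019). arXiv:1908.08465.

[8] W. Azizian, F. Iutzeler, J. Malick and P. Mertikopoulos, The last-iterate convergence rate of optimistic mirror descent in stochastic variational inequalities, *COLT* (2021). arXiv:2107.01906.

[9] G. Scutari and Y. Sun, Distributed nonconvex constrained optimization over time-varying digraphs, *Math. Program.* 176 (2019). arXiv:1809.01106.

[10] A. Nedić, A. Olshevsky, A. Ozdaglar and J. N. Tsitsiklis, Distributed subgradient methods and quantization effects, *IEEE CDC* (2008). arXiv:0803.1202.

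[11] A. Nedić, A. Olshevsky, A. Ozdaglar and J. N. Tsitsiklis, On distributed averaging algorithms and quantization effects, *IEEE Trans. Automat. Control* 54 (2009).
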